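# Contrasts, Fractional Delays, and Spurious Maxima of FIR Paraunitary Equalizers

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The definition of a contrast controls only its global maxima. We ask whether the other local maxima disappear when a FIR paraunitary equalizer is made long enough. They do not, even with exact statistics and no noise. For the kurtosis and joint diagonalization contrasts, five sources of equal nonzero kurtosis suffice. With sufficiently many identically distributed sources, every additive contrast having a strict and smooth maximum is affected. In both cases, spurious maxima outnumber separating ones by a factor at least proportional to the degree of the equalizer, when that degree is large. The mechanism lies in the determinant of FIR filters. On the group of all paraunitary filters, the sum of absolute circular cumulants of any even order at least 26 has no spurious maximum, provided the source cumulants are nonzero and share their sign.

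KEY WORDS: Contrast criteria, Blind Deconvolution, Paraunitary filters, Local maxima, MIMO linear systems

## 1. INTRODUCTION

This section sets up the model, states the question, and reviews the literature. Section 2 collects facts about paraunitary filters, and section 3 defines traps. The main theorems are in section 4, and their algorithmic consequences in section 5. The longest proof is deferred to the appendix.

In the framework of Comon [2] [3], observations are first whitened, and a paraunitary equalizer is then tuned to maximize a contrast. The discrimination property guarantees that a global maximum restores the sources. Algorithms, however, proceed by local improvements, usually among filters with a Finite Impulse Response (FIR).

### 1.1. Modeling

A $P\times P$ filter is identified with its frequency response $\mathbf G(t)=\sum_k\mathbf G[k]z^{-k}$, where $z=e^{2\pi\jmath t}$ and $t\in\mathbb R/\mathbb Z$. Integrals are taken over $t$. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\|\cdot\|$ for the $L^2$ norm. The latter is also the Euclidean norm of the taps, and defines the topology.

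Let $\mathcal L$ be the group of paraunitary filters, those for which $\mathbf G(t)$ is unitary almost everywhere. Let $\mathcal F$ be its FIR subgroup, causal or not. A filter of $\mathcal L$ is *trivial* if it has a single nonzero tap in each row.

**Hypothesis H1.** The $P$ sources are mutually independent i.i.d. sequences, with zero mean and unit variance. Their statistics are computed exactly.

**Hypothesis H2.** There is no noise, and the whitened channel $\mathbf H$ belongs to $\mathcal F$.

Under H2, perfect FIR equalizers exist. When the equalizer $\mathbf U$ ranges over $\mathcal F$, so does the global filter $\mathbf G=\mathbf U\mathbf H$, which produces the output $\mathbf x=\mathbf G\star\mathbf s$. We thus view contrasts as functions of $\mathbf G$. For weights $\kappa_j>0$, put

$$\Phi_r(\mathbf G)=\sum_{i,j,k}\kappa_j\,|G_{ij}[k]|^r. \tag{1}$$

By multilinearity of cumulants, two families of contrasts of [3] have this form.

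- If $r$ is even, and the circular cumulants $\mathcal C^{(r,r/2)}_{s_j}$ are nonzero and of one sign, then $\sum_i|\mathcal C^{(r,r/2)}_{x_i}|=\Phi_r$ with $\kappa_j=|\mathcal C^{(r,r/2)}_{s_j}|$. The case $r=4$ is the kurtosis contrast.
- The Joint Approximate Diagonalization (JAD) contrast [4], summed over all lags, equals $\Phi_4$. The weights are then the squared source kurtoses, which may have any signs.

For $r>2$, the maximum of $\Phi_r$ on $\mathcal L$ is $\sum_j\kappa_j$, and only trivial filters attain it.

### 1.2. The question

A local maximum of a contrast $\Upsilon$ is *spurious* if its value is below $\Upsilon(\mathbf I)$. Short equalizers can be expected to have some. *Are long FIR paraunitary equalizers free of them?*

The answer is negative, for the following reason. The determinant of a FIR paraunitary filter is an integer delay, which continuous updates cannot change. A perfect equalizer must give each unit of this delay to a single output. But a unit can also be shared, each output being delayed by $1/P$ of a symbol. A smooth contrast then loses only $O(1/P^2)$ per output. To gather the delay again, some output must pass through half a symbol, which costs more.

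### 1.3. Bibliographical comments

When one source is extracted by a filter of unrestricted length, the kurtosis has no spurious maximum [12] [5] [15]. Single-output criteria can have local optima due to a short equalizer or to the choice of cost function [10], or due to non circular sources [6]. For static real mixtures and equal weights, Jin [8] recently proved that $\Phi_4$ has no spurious maximum on the orthogonal group. Theorem 5 shows that this fails for convolutive mixtures. The convergence of Jacobi iterations in the static case is studied in [9].

Paraunitary equalizers are computed in [1] [7] [13] [14]. We know of no earlier result on their local maxima at unbounded length.

Two ideas are borrowed. Restricted to pure delays, $\Phi_4$ becomes the energy of a ring of $P$ coupled oscillators, whose *twisted states* are stable from $P=5$ on [17]. We keep that name; the work here is to prove stability against all matrix-valued perturbations. Also, Lemma 2 is a real, diagonal case of the density of polynomial loops [11, section 3.5].

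## 2. PARAUNITARY TOOLS

### 2.1. Determinant

Let $\mathcal L_m$ be the set of $\mathbf G\in\mathcal L$ whose determinant is a constant times $z^{-m}$. A trigonometric polynomial of unit modulus is a monomial, so $\mathcal F\subset\bigcup_m\mathcal L_m$. Every $\mathcal L_m$ contains trivial filters.

**Property 1.** *If $\mathbf G,\mathbf G'\in\mathcal L$ have rows $\mathbf g_i,\mathbf g'_i$, then*

$$\|\det\mathbf G-\det\mathbf G'\|\le\sum_i\|\mathbf g_i-\mathbf g_i'\|.$$

*Proof.* Exchange the rows one at a time, and use Hadamard's inequality. □

The left side equals $\sqrt2$ when the two filters lie in different sets $\mathcal L_m$. Each $\mathcal L_m$ is therefore both closed and open in the union.

### 2.2. Fractional delays

Let $\langle u\rangle\in[-\frac12,\frac12)$ denote $u$ modulo 1. Given real numbers $\alpha_i$ of sum $2\pi$, define

$$\mathbf D(u)=\operatorname{Diag}(e^{-\jmath\alpha_iu}),\qquad \mathbf F(t)=\mathbf D(\langle t\rangle).$$

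The *twisted filter* $\mathbf F$ belongs to $\mathcal L_1$. Its $i$th entry has taps $\operatorname{sinc}(k-\alpha_i/2\pi)$, where $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. It is thus a delay of $\alpha_i/2\pi$ symbols.

For $m\ne0$, put $\mathbf G^{(m)}(t)=\mathbf G(mt)$. This substitution only relabels the taps, and maps $\mathcal L_1$ isometrically into $\mathcal L_m$.

**Lemma 2.** *$\mathbf F$ is a limit of filters of $\mathcal F$ with real taps and determinant $z^{-1}$.*

*Proof.* The closure $\mathcal F_0$ of the real filters of $\mathcal F$ with determinant 1 is a group. Let $\mathbf E_{ij}$ be the matrix units, fix $j\ge2$, and put $\mathbf X_k=z^k\mathbf E_{1j}-z^{-k}\mathbf E_{j1}$. Each $e^{s\mathbf X_k}$ is a plane rotation conjugated by a delay, so it lies in $\mathcal F_0$. Moreover

$$[\mathbf X_0,\mathbf X_k]=2\jmath\sin(2\pi kt)(\mathbf E_{11}-\mathbf E_{jj}).$$

By the Lie commutator formula, which converges uniformly in $t$, $\mathcal F_0$ contains $\exp\{\jmath\phi(\mathbf E_{11}-\mathbf E_{jj})\}$ for every real sine polynomial $\phi$. By closure, the same holds for $\phi=\alpha_j\langle t\rangle$. The product of these filters over $j\ge2$, times $\operatorname{Diag}(z^{-1},1,\dots,1)$, is $\mathbf F$. □

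Let $t_1,t_2,t_3$ be independent and uniform, and let $t_4=t_1+t_2-t_3$. Parseval's identity gives, for a bounded scalar filter $h$,

$$S(h)\stackrel{\rm def}=\sum_k|h[k]|^4=\mathrm E\{h(t_1)h(t_2)h(t_3)^*h(t_4)^*\}. \tag{2}$$

Put $u_0(t)=\langle mt\rangle$, which is uniformly distributed, and

$$M=u_0(t_1)+u_0(t_2)-u_0(t_3)-u_0(t_4).$$

Then $M$ is the integer nearest to $u_0(t_1)+u_0(t_2)-u_0(t_3)$. Given $u_0(t_1)=u$, it equals $\pm1$ with probability $\frac12(\frac12\pm u)^2$, and vanishes otherwise. Hence, for $|u|\le\frac12$,

$$\ell_i(u)\stackrel{\rm def}=\mathrm E\{e^{\jmath\alpha_iM}\mid u_0(t_1)=u\}=1-(1-\cos\alpha_i)(\tfrac14+u^2)+\jmath u\sin\alpha_i. \tag{3}$$

Averaging over $u$ yields

$$\Phi_4(\mathbf F^{(m)})=\Phi_*\stackrel{\rm def}=\tfrac13\sum_i\kappa_i(2+\cos\alpha_i). \tag{4}$$

## 3. TRAPS

We need a notion of spurious maximum that depends neither on the length of the equalizer nor on its parameterization. Contrasts are assumed continuous.

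**Definition 3.** *An open subset $\mathcal N$ of some $\mathcal L_m$ is a trap for $\Upsilon$, with seed $\mathbf G_0\in\mathcal N\cap\mathcal F$, if*

$$\sup_{\partial\mathcal N}\Upsilon<\Upsilon(\mathbf G_0)\qquad\text{and}\qquad\sup_{\mathcal N}\Upsilon<\Upsilon(\mathbf I),$$

*the boundary being taken in $\mathcal L_m$.*

**Lemma 4.** *On every compact family $\mathcal E\subset\mathcal F$ containing the seed, $\Upsilon$ has a spurious local maximum in $\mathcal N$. No continuous path in $\mathcal F$ that starts at the seed, and along which $\Upsilon$ does not decrease, can leave $\mathcal N$.*

*Proof.* The maximum of $\Upsilon$ on the compact set $\mathcal E\cap\overline{\mathcal N}$ is at least $\Upsilon(\mathbf G_0)$, so it is attained in $\mathcal N$. By Property 1, $\mathcal E\cap\mathcal N$ is open in $\mathcal E$. For the same reason, a continuous path stays in $\mathcal L_m$, and must meet $\partial\mathcal N$ in order to leave $\mathcal N$. □

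The lemma applies to the real or complex equalizers with taps in $[-L,L]$, as soon as that family contains $\mathbf G_0\mathbf H^{-1}$. The two gaps in Definition 3 do not depend on $L$.

## 4. CONTRASTS

### 4.1. Kurtosis and JAD contrasts

**Hypothesis H3.** With $\kappa_{\min}=\min_j\kappa_j$, the weights satisfy $\sum_j\arcsin(\kappa_{\min}/\kappa_j)>2\pi$.

For equal weights, H3 reads $P\ge5$. Under H3, there is a unique $\sigma\in(0,\kappa_{\min})$ for which the angles

$$\alpha_j=\arcsin(\sigma/\kappa_j)\in(0,\pi/2) \tag{5}$$

add up to $2\pi$. With these angles, let $\mathcal O_m$ be the compact set of filters $\boldsymbol\Gamma\mathbf D(\langle mt-\theta\rangle)$, where $\theta$ is real and $\boldsymbol\Gamma$ is a constant diagonal unitary matrix. On this set, $\Phi_4=\Phi_*<\sum_j\kappa_j$.

**Theorem 5.** *Under H3, there exist $c>0$ and $\varepsilon\in(0,\frac1{10}]$, depending only on the weights, with the following property. For every $m\ne0$ and every $\mathbf G\in\mathcal L_m$ at distance $d\le\varepsilon$ from $\mathcal O_m$,*

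$$\Phi_4(\mathbf G)\le\Phi_*-c\,d^4. \tag{6}$$

*Consequently, $\mathcal N_m=\{\mathbf G\in\mathcal L_m:d<\varepsilon\}$ is a trap for $\Phi_4$. Its seed can be taken as $\mathbf G_0^{(m)}$, where $\mathbf G_0$ has real taps and does not depend on $m$.*

*Proof.* Inequality (6) is proved in the appendix. By Lemma 2, choose a real $\mathbf G_0\in\mathcal F\cap\mathcal L_1$ with $\|\mathbf G_0-\mathbf F\|<\varepsilon$ and $\Phi_4(\mathbf G_0)>\Phi_*-c\varepsilon^4$. Then (6) gives both conditions of Definition 3. □

### 4.2. General additive contrasts

One might hope to avoid traps by changing or combining contrasts, as in [3]. Assume now that the sources are identically distributed. The distribution of $x_i$ then depends only on the values of the nonzero taps in row $\mathbf g_i$. We therefore consider contrasts

$$\Upsilon(\mathbf G)=\sum_i\psi(\mathbf g_i),$$

where $\psi$ is continuous and depends only on those values. In particular, the same $\psi$ serves for every $P$.

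Let $\boldsymbol\delta$ be a row with a single tap, equal to 1. Let $\mathcal G$ be the closed group of admissible unit-modulus gains, and put $\rho(\mathbf g)=\min_{\gamma\in\mathcal G}\|\mathbf g-\gamma\boldsymbol\delta\|$.

**Definition 6.** *The maximum of $\psi$ is strict and smooth if the following hold for unit-norm rows.*

- **R1 Strictness:** *for some $\varepsilon\in(0,\frac12]$ and some strictly increasing $\mu$ with $\mu(0)=0$, we have $\psi(\boldsymbol\delta)-\psi(\mathbf g)\ge\mu(\rho(\mathbf g))$ whenever $\rho(\mathbf g)\le\varepsilon$.*
- **R2 Smoothness:** *$\psi(\boldsymbol\delta)-\psi(\mathbf g)=o(\|\mathbf g-\boldsymbol\delta\|)$ as $\mathbf g\to\boldsymbol\delta$.*

**Theorem 7.** *If $\psi$ satisfies R1 and R2, then for all sufficiently large $P$, the contrast $\Upsilon$ has a trap $\mathcal N_m$ in every $\mathcal L_m$, $m\neq0$. The seeds can again be taken as $\mathbf G_0^{(m)}$, with $\mathbf G_0$ real.*

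*Proof.* Let $\rho_i$ be $\rho(\mathbf g_i)$, with the $i$th row of $\mathbf I$ in the role of $\boldsymbol\delta$. Put $\mathcal N_m=\{\mathbf G\in\mathcal L_m:\max_i\rho_i<\varepsilon\}$.

On $\partial\mathcal N_m$, R1 gives $\Upsilon\le\Upsilon(\mathbf I)-\mu(\varepsilon)$. Constant matrices lie in $\mathcal L_0$, so Property 1 gives $\max_i\rho_i\ge\sqrt2/P$ on $\mathcal L_m$. Hence $\Upsilon\le\Upsilon(\mathbf I)-\mu(\sqrt2/P)$ on $\mathcal N_m$.

Take all $\alpha_i=2\pi/P$. Each row of $\mathbf F$ is within $\pi/P$ of the corresponding row of $\mathbf I$. By R2,

$$\Upsilon(\mathbf I)-\Upsilon(\mathbf F)=P\cdot o(1/P)\longrightarrow0.$$

For large $P$, this difference is below $\mu(\varepsilon)$, and $\mathbf F\in\mathcal N_1$. Lemma 2 provides a seed $\mathbf G_0$. Replacing it by $\mathbf G_0^{(m)}$ changes neither $\Upsilon$ nor the $\rho_i$. □

### 4.3. Removing the FIR constraint

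On the whole group $\mathcal L$, the determinant is free to vary, and the conclusion can be the opposite one.

**Theorem 8.** *Let $\mathbf G$ be a local maximum of $\Phi_r$ on $\mathcal L$, for any $P\ge1$. Then $\mathbf G$ is trivial in each of the following cases:*

*(a) $r\ge25$, with arbitrary positive weights;*

*(b) $r=4$, the weights are equal, and every row of $\mathbf G$ has a tap of squared modulus at least $0.7$.*

As in the static proof of [8], we build a perturbation from a single tap.

*Proof.* For a tap $e=(i,j,k)$, put $p_e=|G_{ij}[k]|^2$ and $a_e=\kappa_jp_e^{r/2-1}$. Let $\mathbf A$ be the filter with taps $a_eG_{ij}[k]$, and let $\boldsymbol\Lambda=\mathbf A\mathbf G^H$.

Consider the curves $e^{s\mathbf X}\mathbf G$, with $\mathbf X(t)$ bounded and skew-Hermitian. The first derivative of $\Phi_r$ vanishes along all of them, so $\boldsymbol\Lambda$ is Hermitian. Let $V_e$ be the taps of $\mathbf X\mathbf G$, and $\xi_e$ the real component of $V_e$ along the phase of $G_{ij}[k]$. The second-order condition is

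$$\sum_ea_e\big(|V_e|^2+(r-2)\xi_e^2\big)\le\int\operatorname{tr}(\mathbf X^H\boldsymbol\Lambda\mathbf X). \tag{7}$$

The left side is nonnegative, so $\boldsymbol\Lambda(t)$ is positive semidefinite almost everywhere.

Call *line* a row or a column, and *load* the sum of $a_ep_e$ over its taps. With $\mathbf e_i$ the canonical vectors, the loads of row $i$ and column $j$ are $\|\boldsymbol\Lambda^{1/2}\mathbf e_i\|^2$ and $\|\boldsymbol\Lambda^{1/2}\mathbf G\mathbf e_j\|^2$. Select a line of largest load, and scale the weights so that this load is 1. On that line, $\sum p_e=\sum a_ep_e=1$.

For a nonzero tap $e=(i,j,k)$ of the line, let $\mathbf w=\zeta z^k\mathbf G\mathbf e_j$. The constant $\zeta$, of unit modulus, is chosen so that $h_e=\mathbf e_i^H\mathbf w$ has mean $\sqrt{p_e}$. By the Cauchy–Schwarz inequality,

$$a_e\sqrt{p_e}=\int\mathbf e_i^H\boldsymbol\Lambda\mathbf w\le1. \tag{8}$$

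Next take $\mathbf X=\frac12(\beta\,\mathbf e_i\mathbf w^H-\beta^*\mathbf w\mathbf e_i^H)$, where $\beta(t)$ is the phase factor of $1-h_e^2$. Then $\|\boldsymbol\Lambda^{1/2}\mathbf X\|\le1$, and $\xi_e=\Re\int\mathbf e_i^H\mathbf X\mathbf w=\frac12\|1-h_e^2\|_1$. Thus (7) gives

$$\|1-h_e^2\|_1\le\frac{2}{\sqrt{(r-1)a_e}}. \tag{9}$$

Any two distinct nonzero taps $e,e'$ of the line satisfy

$$\|1-h_e^2\|_1+\|1-h_{e'}^2\|_1\ge1. \tag{10}$$

Indeed, if they lie in different entries, then $|h_e|^2+|h_{e'}|^2\le1$. If they lie in the same entry, then $h_{e'}=\chi h_e$ for a nonconstant monomial $\chi$ of unit modulus, and the sum is at least $\|1-\chi^2\|_1=4/\pi$.

Suppose that the line has several nonzero taps. In case (a), some tap has $a_e\ge1$. By (8), the others carry a load $1-a_ep_e\ge1-\sqrt{p_e}>\frac12(1-p_e)$, so one of them has $a_{e'}>\frac12$. Then (9) and (10) give $r\le1+4(1+\sqrt2)^2<25$, a contradiction.

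In case (b), the $P$ dominant taps lie in distinct columns, so the line has a tap with $0.7\le p<1$. By (8), $\kappa p^{3/2}\le1\le\kappa(p^2+(1-p)^2)$, whence $p^{3/2}\le(1-p)(1+\sqrt p)$. This is false at $p=0.7$. Beyond that value the left side increases and the right side decreases, so we again have a contradiction.

The line therefore has a single tap, of unit modulus. Deleting its row and column leaves a local maximum of size $P-1$, and induction concludes. □

### 4.4. Examples

- **Equal kurtoses.** For $P=5$, the twisted filter delays every output by $1/5$ of a symbol. Its contrast is about 77% of the maximum. The main tap carries a fraction $\operatorname{sinc}^2(1/5)\approx0.875$ of the energy, so the intersymbol interference is about $-8.5$ dB.

- **Fewer sources.** Five is the exact threshold for the equally shared delay. With equal weights, (4) shows that it is not a local maximum in $\mathcal L_1$ for $P=2,3$, where $\cos(2\pi/P)<0$. For $P=4$, the angles $\frac\pi2+(3s,-s,-s,-s)$ give $\sum_i\cos\alpha_i=4\sin^3s>0$ for small $s>0$.

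- **Unequal kurtoses.** Square QAM sources have kurtoses in $[-1,-0.6]$, and $\frac\pi2+8\arcsin0.6>2\pi$. So H3 holds for the kurtosis contrast with any nine or more such sources.

- **Other cumulants.** Let $r\ge3$, let the common source cumulant $\mathcal C_s^{(r,p)}$ be nonzero, and let $\mathcal G$ be the unit circle. The main tap has modulus $1-\rho^2/2$, and the other taps have total energy at most $\rho^2$. Hence $|\mathcal C_x^{(r,p)}|=|\mathcal C_s^{(r,p)}|(1-\frac r2\rho^2+O(\rho^3))$. Theorem 7 thus covers $\sum_i\phi(|\mathcal C_{x_i}^{(r,p)}|)$ for every convex strictly increasing $\phi$ on $[0,\infty)$, and finite positive combinations of these. In particular, for equal weights and large $P$, $\Phi_{26}$ has traps among FIR filters, but no spurious maximum on $\mathcal L$.

- **Discrete sources.** Let the alphabet be the set of roots of a polynomial $Q$, all simple, and let $\mathcal G$ be its group of rotations. Take $\psi=-\mathrm E|Q(x)|^2$, the mean of the alphabet contrast of [3]. Write $x=\gamma s+v$, with $\mathrm E|v|^2=\rho^2$. Khintchine's inequality gives $\mathrm E|v|^k=O(\rho^k)$, so $-\psi=\mathrm E|Q'(\gamma s)v|^2+O(\rho^3)$. For small $\rho$, this lies between two positive multiples of $\rho^2$, and Theorem 7 applies.

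## 5. NUMERICAL ALGORITHMS

### 5.1. Iterative ascent on a lattice

Let $\mathcal E_N$ be the set of causal equalizers in $\mathcal F\cap\mathcal L_N$. By the lattice factorization [16, ch. 14], these are the products of a constant unitary matrix and $N$ factors $\mathbf I-\mathbf v\mathbf v^H+z^{-1}\mathbf v\mathbf v^H$, with $|\mathbf v|=1$. So $\mathcal E_N$ is compact and connected.

**Corollary 9.** *Assume H2 and the hypotheses of Theorem 5 or Theorem 7. For some $c'>0$ and all large $N$, the contrast has at least $c'N^P$ spurious local maxima on $\mathcal E_N$, lying in disjoint traps. Perfect equalizers exist in $\mathcal E_N$, but number only $O(N^{P-1})$ up to constant phases.*

*Proof.* Let $\mathbf H\in\mathcal L_h$, and let the taps of $\mathbf H$ and $\mathbf G_0$ lie in $[-K,K]$, with $K\ge1$. For $\mathbf k\in\mathbb Z^P$, put $\mathbf T_{\mathbf k}=\operatorname{Diag}(z^{-k_i})$. Then $\mathbf T_{\mathbf k}\mathcal N_m$ is a trap. Throughout it, the tap $G_{ii}[k_i]$ carries more than half of the energy of row $i$. Distinct vectors $\mathbf k$ therefore give disjoint traps.

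The seed equalizer $\mathbf T_{\mathbf k}\mathbf G_0^{(m)}\mathbf H^{-1}$ lies in $\mathcal E_N$ when $k_i\ge K(m+1)$ and $\sum_ik_i=N+h-m$. For each $m$ with $1\le m\le N/(4PK)$, the number of such vectors is at least a fixed multiple of $N^{P-1}$. Lemma 4 gives the first claim.

A trivial filter $\mathbf U\mathbf H$ with $\mathbf U\in\mathcal E_N$ has delays $k_i\ge-K$ of sum $N+h$. Conversely, all delays $k_i\ge K$ of that sum occur. This gives the second claim. □

### 5.2. Sweeps of delays and rotations

Algorithms such as [1] alternate delays and plane rotations, and the best rotation for the kurtosis can be found in closed form [3]. These steps are not local, and they change $m$. They still cannot escape, even if a complete static ICA is solved at each step.

**Theorem 10.** *Assume H3. Let $\mathbf G_{n+1}=\mathbf Q_n\mathbf T_n\mathbf G_n$, where $\mathbf T_n$ is trivial, $\mathbf Q_n$ is a constant unitary matrix, and $\Phi_4(\mathbf G_{n+1})\ge\Phi_4(\mathbf G_n)$. If $\mathbf G_0\in\mathcal L_m$, $m\neq0$, is close enough to $\mathcal O_m$, then $\Phi_4(\mathbf G_n)\le\Phi_*$ for all $n$.*

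*Proof.* Fix a small $\eta>0$, and take $\mathbf G_0$ within $\eta$ of $\mathcal O_m$, with $\Phi_4(\mathbf G_0)>\Phi_*-c\eta^4$. We show by induction that $\mathbf G_n$ is a trivial filter times some $\tilde{\mathbf G}\in\mathcal L_m$ lying within $\eta$ of some $\tilde{\mathbf F}\in\mathcal O_m$. The theorem then follows from (6).

Write $\mathbf G_{n+1}=\mathbf Q\mathbf T\tilde{\mathbf G}$, with $\mathbf T$ trivial. The rows of $\mathbf T\tilde{\mathbf F}$ carry different sources, so

$$\Phi_4(\mathbf Q\mathbf T\tilde{\mathbf F})=\sum_jw_j\sum_i|Q_{ij}|^4,$$

where the $w_j$ are the positive terms of (4) in some order. Since $\Phi_4$ is Lipschitz on $\mathcal L$, this quantity is at least $\Phi_*-O(\eta)$. Each column of $\mathbf Q$ thus has an entry of modulus $1-O(\eta)$, and $\mathbf Q$ is within $O(\sqrt\eta)$ of a constant trivial matrix $\mathbf T'$.

The filter $(\mathbf T'\mathbf T)^{-1}\mathbf G_{n+1}$ belongs to $\mathcal L_m$, and lies within $O(\sqrt\eta)\le\varepsilon$ of $\mathcal O_m$. Its contrast exceeds $\Phi_*-c\eta^4$, so by (6) its distance to $\mathcal O_m$ is less than $\eta$. □

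## 6. CONCLUDING REMARKS

For FIR paraunitary equalizers, discrimination does not imply that ascent algorithms succeed, however long the equalizer. Under the hypotheses of Corollary 9, the spurious maxima even come to outnumber the separating ones. At a twisted filter the sources are separated but not equalized, and for equal weights the residual interference is largest at $P=5$. Theorem 8 suggests a remedy, which is to let the determinant vary by means of an all-pass section.

Three points are not settled here. We do not know whether $\Phi_4$ has traps of another kind when $P\le4$. We do not know whether Theorem 8(a) extends down to $r=4$. Lastly, Corollary 9 counts traps, but does not give the probability that a random initialization ends in one.

## APPENDIX

*Proof of inequality (6).* A Hessian computation is not enough. A filter close to $\mathcal O_m$ may differ from it completely on a small set of frequencies, and may displace or fragment its discontinuities. We first bound the linear term at each frequency, then normalize $\mathbf G$, and finally control the quadratic term. All constants depend only on the weights, and $|Z|$ denotes the measure of a set $Z$.

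### Preliminaries

Put $f_i=e^{-\jmath\alpha_iu_0}$. By (3) and (5),

$$\Re\ell_i(u)\ge\cos\alpha_i>0,\qquad\kappa_i\Im\ell_i(u)=\sigma u,\qquad\ell_i(\pm\tfrac12)=\cos(\alpha_i/2)\,e^{\pm\jmath\alpha_i/2}. \tag{11}$$

The last relation shows that $g_i(u)=e^{-\jmath\alpha_i\langle u\rangle}\ell_i(\langle u\rangle)$ is Lipschitz on $\mathbb R$.

For bounded $v$ with $\|v\|\le2$, expand $S$, using (2) for the linear term and $|v[k]|\le\|v\|_1$ for the remainder:

$$S(f_i+v)=S(f_i)+4\Re\int g_i(u_0)^*v+q_i(v,v)+O(\|v\|_1^2\|v\|). \tag{12}$$

Here

$$q_i(v,v')=\Re\sum_k\Big(4|f_i[k]|^2v[k]v'[k]^*+2(f_i[k]^*)^2v[k]v'[k]\Big),$$

so that $|q_i(v,v')|\le6\|v\|_1\|v'\|_1$.

For bounded real $\phi$, put $\Sigma=\phi(t_1)+\phi(t_2)-\phi(t_3)-\phi(t_4)$. The quadratic terms of (2) at $h=f_i(1+\jmath\phi)$ give

$$q_i(\jmath f_i\phi,\jmath f_i\phi)=2\int\Re\ell_i(u_0)\,\phi^2-\tfrac12\mathrm E\{\cos(\alpha_iM)\Sigma^2\}.$$

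Now $\cos(\alpha_iM)\ge\cos\alpha_i$. The $t_a$ are pairwise independent, so $\mathrm E\Sigma^2=4\int\phi^2-4(\int\phi)^2$. Hence

$$q_i(\jmath f_i\phi,\jmath f_i\phi)\le2\int\big(\Re\ell_i(u_0)-\cos\alpha_i\big)\phi^2+2\Big(\int\phi\Big)^2. \tag{13}$$

### Stage 1: The linear term at one frequency

**Lemma 11.** *Let $|u|\le\frac12$ and $\mathbf L=\operatorname{Diag}(\kappa_i\ell_i(u))$. On $SU(P)$, the function $\Re\operatorname{tr}(\mathbf L\mathbf R^H)$ is maximal at $\mathbf R=\mathbf I$. The only other maximizer is $\mathbf D(\mp1)$, when $u=\pm\frac12$.*

*Proof.* The case $u=0$ is immediate, and by conjugation we may take $u>0$. Write $\kappa_i\ell_i(u)=r_ie^{\jmath\beta_i}$, so that $r_i\sin\beta_i=\gamma$, with $\gamma=\sigma u$. By (3), $\beta_i$ increases strictly with $u$. Thus $0<\beta_i\le\alpha_i/2<\pi/4$, and $\sum_i\beta_i\le\pi$, with equality only at $u=\frac12$.

Let $\mathbf R$ be a maximizer. Stationarity gives $\mathbf L\mathbf R^H=\mathbf B+\jmath\gamma'\mathbf I$, with $\mathbf B$ Hermitian and $\gamma'$ real. Hence $\mathbf B^2=\operatorname{Diag}(r_i^2-\gamma'^2)$, and $\mathbf B$ has eigenvalues $\lambda_i=\pm(r_i^2-\gamma'^2)^{1/2}$. Comparison with $\mathbf R=\mathbf I$ gives $\sum_i\lambda_i\ge\sum_i(r_i^2-\gamma^2)^{1/2}$. It follows that $|\gamma'|\le\gamma$, and, by convexity of the tangent,

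$$\sum_i(r_i-\lambda_i)\le\sum_ir_i(1-\cos\beta_i)=\gamma\sum_i\tan\frac{\beta_i}2\le4\gamma\tan\frac\pi8<2\gamma.$$

Since $r_i>\sqrt2\gamma$, a negative $\lambda_i$ would alone contribute more than $(\sqrt2+1)\gamma$ to the left side. So $\mathbf B$ is positive definite, hence diagonal, and $\mathbf L\mathbf R^H=\operatorname{Diag}(r_ie^{\jmath\beta_i'})$ with $\beta'_i=\arcsin(\gamma'/r_i)$.

Taking determinants gives $\sum_i\beta'_i\equiv\sum_i\beta_i\pmod{2\pi}$, while $|\sum_i\beta_i'|\le\sum_i\beta_i\le\pi$. Either $\gamma'=\gamma$ and $\mathbf R=\mathbf I$, or $\gamma'=-\gamma$, $u=\frac12$ and $\mathbf R=\mathbf D(-1)$. Both give the same value. □

For real $u$ and $\mathbf R\in SU(P)$, define the continuous function

$$J(u,\mathbf R)=\sum_i\kappa_i\Re\Big(\ell_i(\langle u\rangle)-g_i(u)^*e^{-\jmath\alpha_iu}R_{ii}\Big).$$

Apply Lemma 11 at $\langle u\rangle$ to the matrix $\mathbf D(u-\langle u\rangle)\mathbf R$. It shows that $J\ge0$, and that $J=0$ only if $\mathbf D(u)\mathbf R=\mathbf D(u')$ for some $u'\equiv u\pmod1$ with $|u'|\le\frac12$.

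Let $\mathcal K$ be the compact set of pairs $(u,\mathbf R)$ such that $|u|\le\frac45$ and

$$|\mathbf R-\mathbf I|\le|\mathbf R-\mathbf D(u'-u)|\quad\text{whenever }u'\equiv u\ (\mathrm{mod}\ 1),\ |u'|<\tfrac23.$$

On $\mathcal K$, $J$ vanishes only when $\mathbf R=\mathbf I$ and $|u|\le\frac12$. Put

$$y=\max(|u|-\tfrac12,0),\qquad R_{ii}=1-\tfrac12\nu_i+\jmath\phi_i,$$

with $\nu_i,\phi_i$ real. Then

$$\phi_i^2\le\nu_i,\qquad\sum_i\nu_i=|\mathbf R-\mathbf I|^2,\qquad\sum_i\phi_i=O(|\mathbf R-\mathbf I|^3). \tag{14}$$

The last estimate holds because, near $\mathbf I$, the eigenangles of $\mathbf R$ add up to zero.

With $c_i=1-\cos\alpha_i\in(0,1)$, formula (3) gives

$$J(u,\mathbf I)=\sum_i\kappa_ic_i(2y-c_iy^2)\ge y\sum_i\kappa_ic_i.$$

By (11) and the Lipschitz property, $\kappa_ie^{\jmath\alpha_iu}g_i(u)=\kappa_i\Re\ell_i(\langle u\rangle)+\jmath\sigma u+O(y)$. With (14), this yields

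$$J(u,\mathbf R)=J(u,\mathbf I)+\tfrac12\sum_i\kappa_i\Re\ell_i(\langle u\rangle)\nu_i+O\big(|\mathbf R-\mathbf I|^3+y|\mathbf R-\mathbf I|\big).$$

We can therefore fix $\delta,a>0$ such that, when $y<\delta$ and $|\mathbf R-\mathbf I|<\delta$,

$$J(u,\mathbf R)\ge ay+\tfrac12\sum_i\kappa_i\big(\Re\ell_i(\langle u\rangle)-\tfrac12\cos\alpha_i\big)\nu_i. \tag{15}$$

On the rest of $\mathcal K$, compactness gives $J\ge a'>0$.

### Stage 2: Normalization

Translations of $t$, and left multiplications by constant diagonal unitary matrices, preserve $\Phi_4$, $\mathcal L_m$ and $\mathcal O_m$. We may thus assume $\|\mathbf G-\mathbf D(u_0)\|=d$. By Property 1, a scalar factor $1+O(d)$ then makes $\det\mathbf G=z^{-m}$.

Minimize $\|\boldsymbol\Gamma\mathbf G-\mathbf D(u)\|$ over constant diagonal $\boldsymbol\Gamma\in SU(P)$ and measurable functions $u(t)\equiv mt\pmod1$ with $|u|\le\frac34$. The minimum exists, since there are at most two choices at each $t$ and $\boldsymbol\Gamma$ ranges over a compact set. It is $O(d)$. Where $|u_0|<\frac14$ the only choice is $u=u_0$, so $|\boldsymbol\Gamma-\mathbf I|=O(d)$.

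Replace $\mathbf G$ by $\boldsymbol\Gamma\mathbf G$, and write

$$\mathbf G=\mathbf D(u)\mathbf R,\qquad\mathbf R(t)\in SU(P),\qquad\varrho=\|\mathbf R-\mathbf I\|=O(d).$$

Optimality of $\boldsymbol\Gamma$ implies that $\int\phi_i$ does not depend on $i$. By (14),

$$\int\phi_i=O(\varrho^2). \tag{16}$$

Since $\|\mathbf D(u)-\mathbf D(u_0)\|=O(d)$, the set $\{u\ne u_0\}$ has measure $O(d^2)$. So $\theta=\int u$ is $O(d^2)$. Replace $\mathbf G(t)$, $u(t)$ and $\mathbf R(t)$ by $\mathbf D(-\theta)\mathbf G(t+\theta/m)$, $u(t+\theta/m)-\theta$ and $\mathbf R(t+\theta/m)$. This preserves (16), the factorization of $\mathbf G$, and $u\equiv mt$. For small $d$, we now have

$$\int(u-u_0)=0,\qquad(u(t),\mathbf R(t))\in\mathcal K, \tag{17}$$

and $Z=\{u\ne u_0\}$ still has measure $O(d^2)$.

Put $Y=\int y$ and $\Delta=\varrho^2+Y=O(d^2)$. The function $y$ vanishes outside $Z$, and equals $\frac12-|u_0|$ on $Z$. As $u_0$ is uniformly distributed, $Y\ge|Z|^2/4$. Let $W$ be the set where $y\ge\delta$ or $|\mathbf R-\mathbf I|\ge\delta$. Then

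$$|Z|=O(\Delta^{1/2}),\qquad|W|=O(\Delta),\qquad d^2\le\|\mathbf G-\mathbf D(u_0)\|^2=O(\Delta^{1/2}). \tag{18}$$

### Stage 3: The quadratic term

Let $v_i=G_{ii}-f_i$, and let $\tilde\phi_i$ equal $\phi_i$ outside $W$ and zero on $W$. Put $b_i=e^{-\jmath\alpha_iu}-f_i$, which is supported on $Z$. Then

$$v_i=b_i+\jmath f_i\tilde\phi_i+e_i,\qquad e_i=-\tfrac12e^{-\jmath\alpha_iu}\nu_i+\jmath b_i\phi_i+\jmath f_i(\phi_i-\tilde\phi_i).$$

By (18), the $L^1$ norms of $v_i$, $b_i$ and $\tilde\phi_i$ are $O(\Delta^{1/2})$. Also $\|v_i\|=O(\Delta^{1/4})$, and

$$\|e_i\|_1=O(\varrho^2+|Z|^{1/2}\varrho+|W|)=O(\Delta^{3/4}).$$

The term $b_i$ describes the displaced discontinuities, and the centering (17) makes it negligible in $q_i$. On $Z$ we have $u=\pm(\frac12+y)$ and $u-u_0=\pm1$. So for every integer $n$,

$$b_i\,z^{mn}=-2\jmath(-1)^n\sin(\alpha_i/2)\,(u-u_0)+O\big((1+|n|)y\big).$$

Integrating gives $b_i[mn]=O((1+|n|)Y)$. We also have $b_i[mn]=O(|Z|)$, and the geometric mean of the two bounds is $O((1+|n|)^{1/2}\Delta^{3/4})$. The taps of $f_i$ vanish outside $m\mathbb Z$, and $|f_i[mn]|^2=O((1+|n|)^{-2})$. Hence $q_i(b_i,v')=O(\Delta^{3/4}\|v'\|_1)$ for all $v'$, and

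$$q_i(v_i,v_i)=q_i(\jmath f_i\tilde\phi_i,\jmath f_i\tilde\phi_i)+O(\Delta^{5/4}).$$

The off-diagonal entries of $\mathbf G$ contribute $O(\varrho^4)$ to $\Phi_4$. By (16) and (18), $\int\tilde\phi_i=O(\Delta)$. Summing (12) with weights $\kappa_i$, and using (13), we obtain

$$\Phi_4(\mathbf G)-\Phi_*\le-4\int J(u,\mathbf R)+2\sum_i\kappa_i\int_{W^c}\big(\Re\ell_i(u_0)-\cos\alpha_i\big)\phi_i^2+O(\Delta^{5/4}).$$

On $W$, use $J\ge a'$. On its complement, use (15), (11) and $\phi_i^2\le\nu_i$. This gives

$$\Phi_4(\mathbf G)-\Phi_*\le-4a'|W|-\int_{W^c}\Big(4ay+\sum_i\kappa_i\nu_i\cos\alpha_i\Big)+O(\Delta^{5/4}).$$

Every $\cos\alpha_i$ is positive, and $y$ and the $\nu_i$ are bounded. The first two terms are therefore at most $-2a''\Delta$, for some $a''>0$. Since $\Delta=O(d^2)$, the remainder is at most $a''\Delta$ once $\varepsilon$ is small enough. Finally $d^4=O(\Delta)$ by (18), which proves (6). □
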